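# Sharp total variation thresholds for aggregation of random coefficient AR(1) and INAR(1) processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sum of $N$ independent stationary AR(1) processes with Gaussian innovations, or INAR(1) processes with Poisson innovations. The random coefficient has density $\psi(x)(1-x)^\beta$, where $\beta>0$ and $\psi(1-)\in(0,\infty)$. Counts are centered by their conditional mean and smoothed by uniform noise. We show that $n$ consecutive values of the normalized sum approach their Gaussian limit in total variation if and only if $N$ grows faster than an explicit threshold. The threshold is largest at $\beta=1$, where it equals $n^2/(\log n)^4$, and conditioning on the coefficients changes it only at $\beta=2$. If $\psi>0$ almost everywhere, we also find the distance from the Gaussian limit to the nearest sum of $K$ independent Gaussian AR(1) processes, and to the nearest Gaussian ARMA$(K,K)$ process. Both distances equal $\operatorname{erf}(\sqrt n\,e_K)+o(1)$, uniformly in $K$, with $e_K$ explicit.

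## 1 Introduction

Robinson [17] and Granger [9] observed that adding up short memory processes of random persistence can produce long memory. This is a statement about infinitely many components. Given its coefficients, a finite aggregate has geometrically decaying covariances, and a long enough record will expose the difference.

The balance between the number $N$ of components and the length $n$ of the record has mostly been studied for partial sums. Pilipauskaitė and Surgailis [16] found iterated and simultaneous limits for AR(1) components; see also [15], and [12] for sample covariances. Barczy, Nedényi and Pap found the iterated limits for INAR(1) components [3], and some simultaneous limits for $\beta\le0$ [4]. Nedényi and Pap [13] treated the boundary $\beta=1$ between long and short memory. There both iterated limits are Brownian, but their normalizations differ.

Each of these theorems concerns a particular statistic. Our aim is to determine when *no* statistic can tell a finite aggregate from the infinite one.

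Let $\alpha$ have density
$$\psi(a)(1-a)^\beta,\quad a\in(0,1),\qquad \beta>0,\quad \lim_{a\uparrow1}\psi(a)=\psi_1\in(0,\infty).\tag{1.1}$$
Given $\alpha$, let $(X_k)$ be the stationary solution of one of the equations
$$X_k=\alpha\circ X_{k-1}+\varepsilon_k,\quad \varepsilon_k\sim\mathrm{Poisson}(\lambda),\qquad\text{or}\qquad X_k=\alpha X_{k-1}+\varepsilon_k,\quad\varepsilon_k\sim\mathcal N(0,\sigma^2).$$
Here $\circ$ is binomial thinning, $\lambda,\sigma>0$, and the innovations are i.i.d. Put $s(a)=\lambda(1+a)$ in the first model and $s(a)=\sigma^2$ in the second. Given $\alpha=a$, the covariances of $(X_k)$ are the Fourier coefficients of $f_a(\theta)=s(a)|1-ae^{i\theta}|^{-2}$.

For independent copies $(\alpha_j,X^{(j)})$, set
$$\widetilde S^{(N)}_k=\sum_{j=1}^N\big(X_k^{(j)}-\mathbb E(X_k^{(j)}\mid\alpha_j)\big).$$
As $N\to\infty$, the finite dimensional distributions of $N^{-1/2}\widetilde S^{(N)}$ converge to those of a centered stationary Gaussian process $\mathcal Y$. Its spectral density is $f=\mathbb Ef_\alpha$, and its covariances are
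$$r(k)=\int_0^1a^{|k|}\,\nu(da),\qquad \nu(da)=\frac{s(a)\psi(a)(1-a)^{\beta-1}}{1+a}\,da .$$

Theorems 2.3 and 3.1 give the number of copies that is necessary and sufficient for this convergence to hold in total variation over $n$ time points. Counts must first be smoothed by uniform noise. Above the threshold, every limit theorem for $(\mathcal Y_1,\dots,\mathcal Y_n)$ transfers to the finite aggregate. For $\beta<1$ the threshold is the rate $n^{1+\beta}$ known from partial sums. For $\beta>1$ it is invisible to AR(1) partial sums, which have the same limit at all rates [15].

Theorem 4.1 treats components with freely chosen coefficients and variances. If $\psi>0$ a.e., the transition takes place at
$$K=\frac{(\log n\pm\log\log n)^2}{4\pi^2\max(1,2\beta-1)}+O(\log n)$$
Gaussian components, with the minus sign exactly when $\beta=1$. We obtain the limiting distance throughout this window.

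Haldrup and Vera Valdés [10] pointed out that finite random aggregates can be far from their limit. Sørbye, Myrvoll-Nilsen and Rue [19] found numerically that four fitted AR(1) components reproduce fractional Gaussian noise very well. Root-exponential rates for Markovian approximations of fractional models appear in [5], and the state complexity of long memory is studied in [18].

The background of Section 4 is the rational approximation theory of Newman [14], Andersson [1] and Stahl [20]. The $L^2$ asymptotics of [2] concern measures supported away from the unit circle, which excludes (1.1). We credit the tools we borrow where they are used.

We write $\delta=1-a$, $\delta_j=1-\alpha_j$ and $c_0=s(1)\psi_1$. The symbols $\lesssim,\asymp$ and the positive constants $c,C$ do not depend on $n,N,K$. Since $|1-ae^{i\theta}|^2=\delta^2+4a\sin^2(\theta/2)\asymp\delta^2+\theta^2$, the function $f$ is positive and decreasing on $(0,\pi]$, and as $\theta\downarrow0$,
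$$f(\theta)\sim\begin{cases}\dfrac{\pi c_0}{2\cos(\pi\beta/2)}\,\theta^{\beta-1},&\beta<1,\\ c_0\log(10/\theta),&\beta=1,\\ f(0),&\beta>1.\end{cases}\tag{1.2}$$
Also $r(k)\lesssim(1+|k|)^{-\beta}$, so $\sum_{|k|\le n}r(k)\lesssim f(1/n)$.

The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $d_{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. We use three standard facts.

**(G1)** The distance $d_{TV}(\mathcal N(0,I),\mathcal N(0,I+A))$ is at most $C\|A\|_F$. It stays away from $0$ if $\|A\|_F$ does, and tends to $1$ if $\|A\|_F\to\infty$. It tends to $\operatorname{erf}(x/4)$ if $\|A\|\to0$ and $\|A\|_F\to x$. These follow from the product formula for the Hellinger affinity and the central limit theorem for the log-likelihood ratio.

**(G2)** A polynomial $Q$ of degree at most two in Gaussian variables satisfies $\mathbb P(|Q|>x\|Q\|_2)\le Ce^{-cx}$ and $\mathbb P(|Q|\ge\|Q\|_2/2)\ge c$, with absolute constants.

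**(G3)** If a statistic has second moment at most $C$ under two laws, and its two means differ by at least $c$, then the laws are at distance at least $c^2/(4C)$.

## 2 Simultaneous aggregation of randomized INAR(1) processes with Poisson innovations

Let $U_k$ be i.i.d. uniform on $(-\frac12,\frac12)$, independent of everything else, and put
$$V=\big(N^{-1/2}(\widetilde S^{(N)}_k+U_k)\big)_{k=1}^n,\qquad f_N=\frac1N\sum_{j=1}^Nf_{\alpha_j}.$$
This smoothing of Poisson counts is used in [7]. Let $D_{N,n}$ be the total variation distance between the laws of $V$ and $(\mathcal Y_k)_{k=1}^n$. Let $D^{\boldsymbol\alpha}_{N,n}$ be the same distance for the law of $V$ given $\boldsymbol\alpha=(\alpha_j)$. By convexity, $D_{N,n}\le\mathbb ED^{\boldsymbol\alpha}_{N,n}$.

For an even real integrable function $h$, let $T(h)$ be the $n\times n$ Toeplitz matrix of its Fourier coefficients, and put $A(h)=T(f)^{-1/2}T(h)T(f)^{-1/2}$. Let $\mathcal F_n*h$ be the $n$th Fejér mean of $h$, and put $w_n=f\cdot(\mathcal F_n*(1/f))$.

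**2.1 Lemma.** *We have $\|A(h)\|\le\sup|h/f|$ and*
$$\|A(h)\|_F^2\le\|h\|_n^2:=\frac n\pi\int_0^\pi\Big(\frac hf\Big)^2w_n\,d\theta .$$
*Moreover, $w_n(\theta)\lesssim f(\theta)/f(\theta\vee n^{-1})$ and $\mathcal F_n*f\lesssim f$. Both $w_n$ and $(\mathcal F_n*f)/f$ tend to $1$ as $\theta\to0$, $n\theta\to\infty$.*

**Proof of Lemma 2.1.** The matrix $A(h)$ represents multiplication by $h/f$ in $L^2(f\,d\theta/2\pi)$, compressed to the polynomials of degree less than $n$. This gives the first bound. If $(p_i)$ is an orthonormal basis of these polynomials, it also gives
$$\|A(h)\|_F^2\le\frac1{2\pi}\int_{-\pi}^\pi(h/f)^2f\sum_i|p_i|^2\,d\theta .$$
For positive $g$, the Cauchy–Schwarz inequality yields
$$T(g)^{-1}\le T(1/g).\tag{2.1}$$
With $e=(e^{ik\theta})_{k<n}$, we get $\sum_i|p_i|^2=e^*T(f)^{-1}e\le n\,\mathcal F_n*(1/f)$.

The Fejér kernel is at most $Cn/(1+n^2x^2)$. By (1.2), there is $\gamma<1$ such that $1\le f(\theta')/f(\theta)\lesssim(\theta/\theta')^\gamma$ for $\theta'\le\theta$. These two bounds give the remaining inequalities. They also show that, when $n\theta\to\infty$, only $|x|\le\epsilon\theta$ contributes asymptotically to either convolution. The limits then follow from (1.2). $\Box$

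In particular, $w_n/f^2$ is bounded by a constant multiple of
$$\theta^{2-2\beta}+n^{\beta-1}\theta^{1-\beta}\quad(\beta<1),\qquad(\log n)^{-2}+\mathbb 1_{\{\theta>n^{-1/2}\}}\quad(\beta=1),\qquad1\quad(\beta>1).$$
For $0<d\le1$, put $\chi_d(\theta)=\int_0^d\delta^\beta(\delta^2+\theta^2)^{-1}d\delta$. Rescaling $\theta$ by $d$ gives
$$\|\chi_d\|_n^2\lesssim\Theta_n(d):=\begin{cases}nd+(nd)^\beta,&\beta<1,\\ nd(\log n)^{-2}+n^{3/2}d^2,&\beta=1,\\ nd^{2\beta-1},&\beta>1.\end{cases}\tag{2.2}$$
If $\beta<2$, the same bound holds for the function $d^{(1+\beta)/2}(\theta+d)^{(\beta-3)/2}$.

The next result replaces the counts by a conditionally Gaussian vector.

**2.2 Proposition.** *Let $n\to\infty$. Suppose that $N\gtrsim n^{1+\beta}$ if $\beta<1$, and that $N/(nf(1/n))\to\infty$ if $\beta\ge1$. Then*
$$d_{TV}\big(\mathcal L(V\mid\boldsymbol\alpha),\,\mathcal N(0,T(f_N))\big)\to0\quad\text{in probability.}$$

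**Proof of Proposition 2.2.** Condition on $\boldsymbol\alpha$. The process $X^{(j)}$ counts individuals who arrive in Poisson$(\lambda)$ numbers and stay at least $\ell$ periods with probability $\alpha_j^{\ell-1}$. Classify them by the interval in $\{1,\dots,n\}$ during which they are present. Then $(\widetilde S_k^{(N)})_{k\le n}$ is a compensated Poisson sum of indicator vectors $x$ of intervals. Denote its intensity by $\Lambda$ and the length of $x$ by $\ell(x)$. Its covariance is $\Sigma=\int xx^\top d\Lambda=NT(f_N)$.

Each singleton has intensity at least $\mu=\lambda\sum_j\delta_j$. With probability tending to one, $\mu\asymp N$ and $\mu\ge n$. Remove an independent Poisson$(\mu)$ variable from each coordinate. This leaves an intensity $\Lambda'\le\Lambda$ with covariance $\Sigma'=\Sigma-\mu I$.

A centered Poisson$(\mu)$ variable plus $U_k$ is at squared Hellinger distance $O(1/\mu)$ from $\mathcal N(0,\mu)$. Indeed, by Stirling's formula the log-ratio of the densities at $z\sqrt\mu$ is $O((1+|z|^3)/\sqrt\mu)$ for $|z|\le\mu^{1/6}$, and both laws have mass $O(1/\mu)$ elsewhere. So we may replace the removed part, together with the $U_k$, by $\mathcal N(0,\mu I)$ at a cost $O(\sqrt{n/\mu})$.

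For $0\le t\le1$, put $C_t=\mu I+t\Sigma'$ and $\langle x,y\rangle_t=x^\top C_t^{-1}y$. Let $\varphi_t$ be the density of $\mathcal N(0,C_t)$, and let $P_t$ be the compensated Poisson law with intensity $(1-t)\Lambda'$. We must compare $P_0*\varphi_0$ with $\varphi_1$. Differentiating characteristic functions shows that $\partial_t(P_t*\varphi_t)=-P_t*(\varphi_tR_t)$, where
$$R_t(z)=\int\Big(e^{\langle x,z\rangle_t-|x|_t^2/2}-1-\langle x,z\rangle_t-\tfrac12\big(\langle x,z\rangle_t^2-|x|_t^2\big)\Big)\Lambda'(dx).$$
Hence the distance is at most $\int_0^1J(t)\,dt$, where $J(t)=\|R_t\|_{L^2(\varphi_t)}$.

We have $|x|_t^2\le\ell(x)/\mu\le1$ and $\Sigma'\le C_t/t$. Orthogonality of Hermite polynomials therefore gives
$$J(t)^2=\iint\sum_{k\ge3}\frac{\langle x,y\rangle_t^k}{k!}\,d\Lambda'd\Lambda'\lesssim\iint|x|_t^2\langle x,y\rangle_t^2\,d\Lambda'd\Lambda'\le\frac1t\int|x|_t^4\,d\Lambda.\tag{2.3}$$
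Now $\mathbb E\int\ell^2d\Lambda=N\operatorname{Var}(\sum_{k\le n}\mathcal Y_k)\lesssim Nnf(1/n)$. Thus $\int_0^1J=O_{\mathbb P}(\sqrt{nf(1/n)/N})$, which settles the case $\beta\ge1$.

Let $\beta<1$. Apply Chebyshev's inequality at dyadic values of $\theta$. With probability tending to one, $\#\{j:\delta_j\le\theta\}\gtrsim N\theta^{1+\beta}$ for all $\theta\in[n^{-1}\log n,\pi]$. On this event $f_N(\theta)\gtrsim(\theta\vee n^{-1})^{\beta-1}/\log n$. Since $C_t\ge t\Sigma$, (2.1) gives
$$|x|_t^2\lesssim\frac1{tN}\int_0^\pi\frac{\ell(x)^2\wedge\theta^{-2}}{f_N(\theta)}\,d\theta\lesssim\frac{\ell(x)^\beta\log n}{tN}.$$
Count separately the individuals present at time 1 and those arriving later. For $l\le n$,
$$\mathbb E\Lambda(\ell\ge l)\le Nr(l-1)+Nn\lambda\,\mathbb E\alpha^{l-1}\lesssim Nnl^{-1-\beta},$$
so $\mathbb E\int\ell^{1+\beta}d\Lambda\lesssim Nn\log n$. Multiplying our two bounds for $|x|_t^2$ in (2.3), we obtain $\sup_ttJ(t)=O_{\mathbb P}(\sqrt{n/N}\log n)$.

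For small $t$, use $\Sigma'\le\mu^{-1}(\operatorname{tr}\Sigma)C_t$ in the last step of (2.3). As $\operatorname{tr}\Sigma=O_{\mathbb P}(Nn)$, this gives $\sup_tJ(t)=O_{\mathbb P}(n)$. Splitting $\int_0^1J$ at $t=n^{-2}$ completes the proof. $\Box$

Define
$$N_*(n)=\begin{cases}n^{1+\beta},&0<\beta<1,\\ n^2/(\log n)^4,&\beta=1,\\ n^{(1+\beta)/(2\beta-1)},&1<\beta<2,\\ n\log n,&\beta=2,\\ n,&\beta>2.\end{cases}$$

**2.3 Theorem.** *Assume (1.1), and let $N=N_n\to\infty$.*

*(i) $D^{\boldsymbol\alpha}_{N,n}\to0$ in probability if and only if $N/N_*(n)\to\infty$.*

*(ii) If $\beta\ne2$, then $D_{N,n}\to0$ if and only if $N/N_*(n)\to\infty$.*

*(iii) If $\beta=2$, then $D_{N,n}\to0$ if and only if $N/(n\sqrt{\log n})\to\infty$.*

**Proof of Theorem 2.3.** Both distances increase with $n$. To prove that a condition is necessary, we may therefore pass to a subsequence and shorten the record so that $N$ has the same order as the threshold. In all steps except Step 3, Proposition 2.2 allows us to assume that $\mathcal L(V\mid\boldsymbol\alpha)=\mathcal N(0,T(f_N))$.

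*Step 1: sufficiency in (i) and (ii).* Let $0<\epsilon<1$ and $d=(\epsilon/N)^{1/(1+\beta)}$. Put
$$\zeta_j=f_{\alpha_j}\mathbb 1_{\{\delta_j\ge d\}},\qquad h=\frac1N\sum_j(\zeta_j-\mathbb E\zeta_j),\qquad f^-=f-\mathbb E\zeta_1 .$$
Outside an event of probability $O(\epsilon)$, all $\delta_j\ge d$, and then $f_N-f=h-f^-$. We have
$$0\le f^-\lesssim\chi_d,\qquad\mathbb Eh(\theta)^2\lesssim N^{-1}(\theta+d)^{(\beta\wedge\frac52)-3}.\tag{2.4}$$
Hence $\|f^-\|_n^2\lesssim\Theta_n(d)$. Also, $\mathbb E\|h\|_n^2$ is bounded by a constant multiple of $\Theta_n(d)/\epsilon$ if $\beta<2$, of $(n/N)\log(1/d)$ if $\beta=2$, and of $n/N$ if $\beta>2$. For fixed $\epsilon$, these bounds tend to zero when $N/N_*(n)\to\infty$. Apply Lemma 2.1 and (G1), and let $\epsilon\downarrow0$.

*Step 2: necessity for $\beta<2$.* Let $N\asymp N_*(n)$ and fix a large $x$. A normalized block sum means a sum of $\ell$ consecutive values divided by $\sqrt\ell$. For one component with coefficient $a$, its variance is
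$$v_\ell(a)\asymp\frac{\ell}{\delta(1+\ell\delta)}.\tag{2.5}$$
Take $\ell=n$ if $\beta<1$, and $\ell=\lceil xN^{1/(1+\beta)}\rceil=o(n)$ otherwise. Let $Q$ be the sum of the squares of the $\lfloor n/\ell\rfloor$ consecutive normalized block sums, divided by its standard deviation under $\mathcal Y$.

This standard deviation is $\lesssim\sqrt{n/\ell}\,f(1/\ell)$. For $\beta<1$ there is only one block. For $\beta=1$, blocks $k\ge1$ places apart have covariance $O(1/k)$. For $\beta>1$, the function $f$ is bounded.

We have $\mathbb E(Q(V)\mid\boldsymbol\alpha)=\sum_j\xi_j$ with i.i.d. $\xi_j\ge0$, and $\mathbb E\xi_1=\mathbb EQ(\mathcal Y)/N\lesssim\sqrt n/N\to0$. Suppose that $\delta_j\le x^{-1}N^{-1/(1+\beta)}$. Then (2.5) gives
$$\xi_j\gtrsim\frac{xn^{1+\beta}}N\gtrsim x\quad(\beta<1),\qquad\xi_j\gtrsim\frac{\sqrt n\,\ell^{3/2}}{Nf(1/\ell)}\gtrsim x^{3/2}\quad(1\le\beta<2).$$
So $N\,\mathbb P(\xi_1\ge cx)\ge cx^{-3}$ for large $n$, with $c$ independent of $x$. Let $(\xi'_j)$ be an independent copy. Symmetrization and Lévy's inequality give
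$$\mathbb P\Big(\Big|\sum_j\xi_j-\mathbb EQ(\mathcal Y)\Big|\ge\frac{cx}4\Big)\ge\frac14\,\mathbb P\Big(\max_j|\xi_j-\xi_j'|\ge\frac{cx}2\Big)\gtrsim x^{-3}.$$
By (G2), applied conditionally, the event $\{|Q-\mathbb EQ(\mathcal Y)|\ge cx/8\}$ has probability $\gtrsim x^{-3}$ under $V$. Under $\mathcal Y$ its probability is at most $Ce^{-c'x}$. A large fixed $x$ gives $\liminf D_{N,n}>0$.

*Step 3: necessity for $\beta>2$.* Let $N\asymp n$, and put
$$Q(y)=n^{-1/2}\sum_{k=2}^{n-1}(y_k-y_{k-1})(y_{k+1}-y_k).$$
Each individual changes the count at just two times, and the mean number of changes at a given time is $2\lambda N$. Thus the differences $\nabla V_k=V_k-V_{k-1}$ satisfy
$$\sum_{k_2,\dots,k_p}\big|\operatorname{cum}(\nabla V_{k_1},\dots,\nabla V_{k_p}\mid\boldsymbol\alpha)\big|\le C_pN^{1-p/2},\qquad p\ge2,\tag{2.6}$$
uniformly in $\boldsymbol\alpha$ and $k_1$. By the Leonov–Shiryaev formula for cumulants of products, $Q(V)$ has a bounded conditional fourth central moment. Its conditional variance is within $O(1/N)$ of the value for a Gaussian vector with the same covariance. The conditional autocovariances of $\nabla V$ differ from those of $\nabla\mathcal Y$ by $O(N^{-1/2})$ in mean $\ell^2$ norm. Therefore
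$$\mathbb E\operatorname{Var}(Q(V)\mid\boldsymbol\alpha)=\operatorname{Var}Q(\mathcal Y)+o(1).$$
On the other hand,
$$\mathbb E(Q(V)\mid\boldsymbol\alpha)=-\frac{n-2}{\sqrt n\,N}\sum_j\frac{s(\alpha_j)(1-\alpha_j)}{1+\alpha_j}+o(1).$$
This variable has mean $\mathbb EQ(\mathcal Y)+o(1)$, variance at least $c$, and a bounded fourth central moment. Apply (G3) to $(Q-\mathbb EQ(\mathcal Y))^2$.

*Step 4: preparation for $\beta=2$.* By Step 1, we may assume from now on that $N\le n^2$. We also have $N/n\to\infty$. Use the notation of Step 1 with a sequence $\epsilon\to0$ satisfying $\epsilon\ge1/\log n$. Since $f_N\ge c$ and $\|T(f^-)\|_F^2\lesssim n/N$, we may replace $f_N$ by $f+h$.

From $|f_a'|\lesssim f_a/(\delta+\theta)$ we get $\mathbb Eh'(\theta)^2\lesssim N^{-1}(\theta+d)^{-3}$. With (2.4), this yields
$$\mathbb E\sup h^2\lesssim\mathbb E\int_0^\pi(h^2+|hh'|)\,d\theta\lesssim\frac1{Nd}=o(N^{-1/2}).\tag{2.7}$$

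*Step 5: sufficiency in (iii).* Let $\rho=(n/N)\sqrt{\log n}\to0$ and $\epsilon=\sqrt\rho\vee(1/\log n)$. Write $A=A(h)=\sum_j(\eta_j-\mathbb E\eta_j)$, where $\eta_j=A(\zeta_j)/N$. Let $\Gamma$ be the covariance operator of $A$ for the Frobenius inner product. Lemma 2.1 gives $\|\eta_j\|_F^2\lesssim n/(\epsilon N)$ and $\mathbb E\|A\|_F^2\lesssim\rho\sqrt{\log n}$.

If $\delta_1\le\delta_2$, then $0\le\langle\eta_1,\eta_2\rangle\le\operatorname{tr}(\eta_1)\|\eta_2\|\lesssim nN^{-2}\delta_1^{-1}\delta_2^{-2}$. Hence
$$\mathbb E\langle\Gamma A,A\rangle=\operatorname{tr}\Gamma^2\le N^2\,\mathbb E\langle\eta_1,\eta_2\rangle^2\lesssim(n/N)^2\log(1/d)\lesssim\rho^2 .$$
So the event
$$\mathcal G=\big\{\|A\|\le N^{-1/4},\ \|A\|_F^2\le\sqrt{\log n},\ \langle\Gamma A,A\rangle\le\rho\big\}$$
has probability tending to one.

Let $L_A$ be the density of $\mathcal N(0,I+A)$ with respect to $\mathcal N(0,I)$. For $A,A'$ satisfying the conditions in $\mathcal G$,
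$$\int L_AL_{A'}\,d\mathcal N(0,I)=\det(I-AA')^{-1/2}=\exp\big(\tfrac12\langle A,A'\rangle+o(1)\big).$$
For such a fixed $A'$, the independent centered summands of $\langle A,A'\rangle$ are $O(\rho^{1/4})$. Thus $\mathbb Ee^{\langle A,A'\rangle/2}\le e^{\langle\Gamma A',A'\rangle}\le e^\rho$. The truncated mixture density $\mathbb E(L_A\mathbb 1_{\mathcal G})$ therefore has mean $1-o(1)$ and second moment at most $1+o(1)$. It tends to $1$ in $L^1$, and $D_{N,n}\to0$.

*Step 6: necessity for $\beta=2$.* We may take $n$ to be a power of two. Let $\epsilon=1/\log n$ and $J=\lfloor(\log_2n)/20\rfloor$. For $J<i\le2J$, let $C_i$ be $(2^i/n)^{1/2}$ times the orthogonal projection onto the vectors constant on dyadic blocks of length $2^i$. Then $\|C_i\|\le n^{-2/5}$, and the Gram matrix $\langle C_i,C_k\rangle=2^{-|i-k|/2}$ has bounded norm.

Put $Q_i(y)=y^\top C_iy-\langle C_i,T(f)\rangle$. Its conditional mean is $m_i=\langle C_i,T(h)\rangle$. With $\ell=2^i$, this is $\sqrt{n/\ell}$ times the centered average of the variables $v_\ell(\alpha_j)\mathbb 1_{\{\delta_j\ge d\}}$. By (2.5), these have variance $\asymp\ell$ and fourth moment $\lesssim\ell^4/d=o(N)$. Hence
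$$\mathbb E|m|^2\asymp Jn/N,\qquad\mathbb E|m|^4\lesssim(Jn/N)^2.\tag{2.8}$$

If $N\asymp n\log n$, the Paley–Zygmund inequality gives $\mathbb P(|m|\ge c)\ge c$. Since $|m|\lesssim\|T(h)\|_F\lesssim\|A(h)\|_F$, (G1) proves necessity in (i).

If $N\asymp n\sqrt{\log n}$, put $W=J^{-1/2}\sum_i(Q_i^2-\mathbb EQ_i(\mathcal Y)^2)$. Consider the event $\{\sup|h|\le N^{-1/4}\}$, whose probability tends to one by (2.7). On it, the conditional covariance matrix of $(Q_i)$ has bounded norm, and its entries differ from those under $\mathcal Y$ by $O(N^{-1/4})$. The joint fourth cumulants are $O(\max_i\|C_i\|^2)$. Therefore
$$\mathbb E(W\mid\boldsymbol\alpha)=J^{-1/2}|m|^2+o(1),\qquad\operatorname{Var}(W\mid\boldsymbol\alpha)\lesssim1+|m|^2/J .$$
By (2.8), given this event $W$ has mean at least $c$ and bounded second moment. Under $\mathcal Y$ it has mean zero and bounded variance. Now (G3) completes the proof. $\Box$

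## 3 Simultaneous aggregation of randomized AR(1) processes with Gaussian innovations

In this model no smoothing is needed. Put $V=(N^{-1/2}\widetilde S_k^{(N)})_{k=1}^n$, and define $D_{N,n}$ and $D^{\boldsymbol\alpha}_{N,n}$ as before.

**3.1 Theorem.** *Assume (1.1), and let $N=N_n\to\infty$. Then statements (i)–(iii) of Theorem 2.3 hold for the randomized AR(1) process with Gaussian innovations.*

**Proof of Theorem 3.1.** Now $\mathcal L(V\mid\boldsymbol\alpha)=\mathcal N(0,T(f_N))$ exactly. Apart from Proposition 2.2, the preceding proof used the INAR(1) structure only to obtain (2.6). Here the cumulants of order $p>2$ vanish. A differenced component has variance $2\sigma^2/(1+a)$ and covariance $-\sigma^2(1-a)a^{k-1}/(1+a)$ at lag $k\ge1$. These are absolutely summable uniformly in $a$, so (2.6) holds for $p=2$ as well. $\Box$

## 4 Aggregation of finitely many types of Gaussian AR(1) processes

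Let $\Delta_n(K)$ be the infimum of $d_{TV}\big(\mathcal L((\mathcal Y_k)_{k=1}^n),\mathcal L((Z_k)_{k=1}^n)\big)$ over all sums $Z$ of at most $K$ independent centered stationary Gaussian AR(1) processes, with coefficients in $(0,1)$ and arbitrary variances. Up to scale, these are the limit aggregates of populations with at most $K$ types. Let $\Delta'_n(K)\le\Delta_n(K)$ be the infimum over all centered stationary Gaussian ARMA$(p,q)$ processes with $p,q\le K$.

Put $b=\max(1,2\beta-1)$ and
$$e_K=\begin{cases}2\cos(\pi\beta/2)\,K^{1/4}e^{-\pi\sqrt K},&\beta<1,\\[2pt] \frac12K^{-1/4}e^{1-\pi\sqrt K},&\beta=1,\\[2pt] 4^{\beta-1}\pi c_0f(0)^{-1}(K/b)^{1/4}e^{-\pi\sqrt{bK}},&\beta>1.\end{cases}$$

**4.1 Theorem.** *Let $\mathcal Y$ be the limit aggregate of either model. Assume (1.1), with $\psi>0$ almost everywhere. Then*
$$\sup_{K\ge1}\big|\Delta_n(K)-\operatorname{erf}(\sqrt n\,e_K)\big|\to0\qquad\text{as }n\to\infty,$$
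*and the same holds for $\Delta'_n$.*

For example, Gaussian FARIMA$(0,d,0)$ noise with $0<d<\frac12$ is such an aggregate, with $\beta=1-2d$; see [8]. For it, $e_K=2\sin(\pi d)K^{1/4}e^{-\pi\sqrt K}$.

We need some notation and two auxiliary results. Let $\tilde f(w)$ be the right side of (1.2), continued analytically to $\operatorname{Re}w>0$, $|w|<5$. Then $|\tilde f(w)|\asymp f(|w|\wedge\pi)$, and the ratio tends to one as $w\to0$. For $y\ge0$, put
$$\Omega(y)=\frac{\pi c_0\,\theta^{\beta-1/2}}{\tilde f(\theta)},\qquad\theta=4e^{-y}.$$
The derivative of $-\log\Omega$ lies in $[b/2,C]$, and its second derivative tends to zero as $y\to\infty$. Define $L$, $\eta$ and the function $\ell$ by
$$\eta=\Omega(L),\qquad\ell(y)=\log_+\frac{\Omega(|y|)}\eta,\qquad\int_0^L\ell(y)\,dy=\pi^2K.\tag{4.1}$$
For $\beta\ne1$, this gives $L=2\pi\sqrt{K/b}$. For $\beta=1$, the integral is $L^2/4+L+O(\log L)$, so $L=2\pi\sqrt K-2+o(1)$. In all cases,
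$$e_K\sim\eta\sqrt{L/(8\pi)}\qquad\text{as }K\to\infty.\tag{4.2}$$

The first auxiliary result is the error formula for rational interpolants of Markov functions. It goes back to Gonchar; see Beckermann, Bisch and Luce [6, (2.3)–(2.4)].

**4.2 Proposition.** *Let $M(t)=\int_0^\infty\rho(u)(u^2+t^2)^{-1}du$ be finite and nonzero for $t>0$, where $\rho\ge0$. Let $t_1,\dots,t_{2k}>0$ and $\Pi(w)=\prod_i(t_i+w)$. There is a function $M_k(t)=\sum_{i=1}^k\rho_i/(u_i^2+t^2)$, with $\rho_i,u_i>0$, such that for all $t>0$,*
$$|M(t)-M_k(t)|=\min_{P}\frac{|\Pi(t)\Pi(-t)|}{P(-t^2)^2}\int_0^\infty\frac{P(u^2)^2}{|\Pi(iu)|^2}\,\frac{\rho(u)\,du}{u^2+t^2}.$$
*The minimum is over real polynomials of degree at most $k$ with $P(-t^2)\neq0$.*

The second is a discretization of a potential, in the manner of Totik [21]. Put $j(y)=2\pi^{-2}\int_0^y\ell$. Define $y_i\in[-L,L]$ by $j(y_i)=i$ for $|i|\le2K$. For a fixed small $\epsilon>0$, we call $[\epsilon L,(1-\epsilon)L]$ the *bulk*.

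**4.3 Lemma.** *The product $\prod_{|i|\le2K}|\tanh((y-y_i)/2)|$ is $\lesssim e^{-\ell(y)}$ on $[0,L]$. As $K\to\infty$, it is at most $(2|\sin\pi j(y)|+o(1))e^{-\ell(y)}$, uniformly in the bulk.*

**Proof of Lemma 4.3.** The function $G(z)=-\log|\tanh(z/2)|$ is positive, even and convex on $(0,\infty)$, and it decays exponentially. Also $\int_{\mathbb R}G=\pi^2/2$, and $G(z)=\log(2/|z|)+o(1)$ as $z\to0$.

The cells $I=[y_i,y_{i+1}]$ have bounded length. Let $E_I$ be the mean of the two endpoint values of $G(y-\cdot)$, minus its average over $I$. Let $\bar\ell$ be the cellwise average of $\ell$, extended by zero. Since $1/|I|=2\pi^{-2}\bar\ell$ on $I$,
$$\sum_iG(y-y_i)\ge\frac2{\pi^2}\int G(y-z)\bar\ell(z)\,dz+\sum_IE_I .$$
The first term is $\ell(y)+O(1)$, because $\ell$ is Lipschitz. By convexity, $E_I\ge0$ if $y\notin I$. If $y\in I$, the logarithmic form of $G$ gives $E_I\ge-C$. This proves the first bound.

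In the bulk, the first term is $\ell(y)+o(1)$, because nearby cells have length $O(1/L)$, $\ell''=o(1)$ there, and $G$ is even. Keep only the cell containing $y$ and its $k$ neighbors on each side. Their lengths are asymptotically equal. So, with $\vartheta$ the fractional part of $j(y)$, the factor $\exp(-\sum E_I)$ over these cells is within $o(1)$ of
$$|\vartheta+k|^{1/2}\,|\vartheta-k-1|^{1/2}\prod_{i=-k+1}^k|\vartheta-i|\;\exp\Big(-\int_{-k}^{k+1}\log|\vartheta-z|\,dz\Big).$$
By the sine product and Stirling's formula, this tends to $2|\sin\pi\vartheta|$ as $k\to\infty$, uniformly in $\vartheta$. $\Box$

**Proof of Theorem 4.1.** Both distances decrease in $K$, and $e_{K+1}/e_K\to1$. By (4.2), it is enough to prove that both tend to $\operatorname{erf}(\tau/\sqrt8)$ whenever
$$n\eta^2L/\pi\to\tau^2\in(0,\infty).\tag{4.3}$$
Under (4.3), $L\sim(\log n)/b$. More precisely, $ne^{-bL}\asymp1/L$ if $\beta\ne1$, and $ne^{-L}\asymp L$ if $\beta=1$.

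*Step 1: construction of the approximation.* Substitute
$$u=\frac{1-a}{2\sqrt a},\qquad t=\sin\frac\theta2=\frac1{\cosh y}.$$
Then $f(\theta)=M(t)$ as in Proposition 4.2, with $\rho(u)\sim2^{\beta-1}c_0u^\beta$ as $u\downarrow0$. Both $\theta$ and $|d\theta/dy|$ are comparable to $e^{-y}$, and asymptotic to $4e^{-y}$.

Apply Proposition 4.2 with the nodes $1/\cosh y_i$, $1\le i\le2K$, and a double node at $1$. Then $g(\theta)=M_{K+1}(t)$ is the spectral density of a sum of $K+1$ independent AR(1) processes. The extra component is harmless, since replacing $K$ by $K-1$ preserves (4.3).

Put $B(w)=\Pi(-w)/\Pi(w)$. The identity
$$\frac{\cosh y'-\cosh y}{\cosh y'+\cosh y}=\tanh\frac{y'-y}2\,\tanh\frac{y'+y}2$$
shows that $|B(t)|$ is at most the product in Lemma 4.3.

Suppose that $\widetilde\Pi=\Pi H$ is a real polynomial of degree at most $2K+2$, with $\widetilde\Pi(t)>0$ and $\widetilde\Pi(-t)\ge0$. The choice $P(-w^2)=\widetilde\Pi(w)+\widetilde\Pi(-w)$ gives
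$$|f-g|(\theta)\le\frac{2|B(t)|}{H(t)^2}\int_0^\infty\Big(|H(iu)|^2+\operatorname{Re}\big(B(iu)\overline{H(iu)}^{\,2}\big)\Big)\frac{\rho(u)\,du}{u^2+t^2}.\tag{4.4}$$
The choice $H=1$ is the one made in [6]. We use three others. In the first two, $p>\beta+1$ is a fixed integer.

For $0\le y\le L$, take $p$ nodes comparable to $t$, and let $H(w)=(1+w/t)\prod_it/(t_i+w)$, with the product over these nodes. Then (4.4) gives $|f-g|\lesssim|B(t)|t^{\beta-1}$. By Lemma 4.3,
$$|g/f-1|\lesssim\eta\,\theta^{-1/2}.\tag{4.5}$$

For $y>L$, let $t_*=1/\cosh L$. Take $H(w)=\prod_it_*/(t_i+w)$ over the $p$ smallest nodes. Since $t$ lies below all nodes, (4.4) applies and gives
$$|f-g|\lesssim\chi_{t_*}.\tag{4.6}$$

In the bulk, fix $H_0(w)=S(w)/(1+w)^p$, where now $p$ is arbitrary and $S$ is a real polynomial with $S(-1)=0$, $H_0(1)=1$ and $\deg S\le p-\beta$. Choose $p$ nodes with $t_i/t\to1$, and let $H(w)=S(w/t)\prod_it/(t_i+w)$.

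The functions $w\mapsto B(tw)$ are bounded by one in the right half-plane, and their number of zeros near $1$ tends to infinity. So they tend to zero locally uniformly, and their boundary values tend to zero weak-$*$ in $L^\infty$. Substitute $u=tx$ in (4.4). The range where $u$ is bounded away from zero contributes $O(t^{2\beta})$ to the integral. On the rest, dominated convergence applies, and the term containing $B(iu)$ is negligible. We obtain
$$|f-g|\le(2+o(1))\,|B(t)|\,c_0\theta^{\beta-1}\int_0^\infty\frac{|H_0(ix)|^2x^\beta}{1+x^2}\,dx .$$

The last integral can be made arbitrarily close to $\pi/2$. Put $z=(1-w)/(1+w)$ and take $H_0=(1+z)^{\lceil\beta\rceil}P_0(z)$, where $P_0$ is a real polynomial with $P_0(0)=1$. Multiplying numerator and denominator by $1+w$ ensures $S(-1)=0$. The integral is then $\pi/2$ times the mean of $|P_0|^2$ on the unit circle against the weight $|1+z|^{2\lceil\beta\rceil-\beta}|1-z|^\beta$. By Szegő's theorem, the infimum of these means is the geometric mean of the weight, which is one.

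With Lemma 4.3, we conclude that, uniformly in the bulk,
$$|g/f-1|\le\big(2|\sin\pi j(y)|+o(1)\big)\,\eta\,\theta^{-1/2}.\tag{4.7}$$

*Step 2: the upper bound.* We estimate $\|g-f\|_n^2$. In the bulk $w_n\to1$, so by (4.7) the bulk contributes at most $(2+o(1))n\eta^2L/\pi$.

On the rest of $[0,L]$ we have $\int w_n\,dy\lesssim\epsilon L+o(L)$. Frequencies below $1/n$ occur there only if $\beta<1$, and they contribute $O(L^{1-\beta})$ to this integral. By (4.5), this part of $\|g-f\|_n^2$ is $O(\epsilon)+o(1)$.

By (4.6) and (2.2), the range $y>L$ contributes $O(\Theta_n(t_*))=o(1)$.

Hence $\limsup\|A(g-f)\|_F^2\le2\tau^2$. Since $g/f\to1$ uniformly in the bulk, the same splitting gives $\|A(g-f)\|\to0$. By (G1), $\limsup\Delta_n(K)\le\operatorname{erf}(\tau/\sqrt8)$.

*Step 3: a filter that annihilates the competitor.* Let $Z=Z^{(n)}$ be Gaussian ARMA processes of orders at most $K$. For the lower bound, we may pass to a subsequence on which their distance from $\mathcal Y$ stays away from one. Write the covariance matrix of $(Z_k)_{k=1}^n$ as $T(f)^{1/2}(I+A)T(f)^{1/2}$. By (G1), $\|A\|_F$ is bounded, and hence so is the variance of $Z$.

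The covariances $r_Z$ satisfy $\sum_iq_ir_Z(k+i)=0$ for $k\ge1$. Here $q(z)=\sum q_iz^i$ is a real polynomial of degree $K$, with zeros $\zeta_1,\dots,\zeta_K$ in the unit disc. Put $m=e^L/L^5$ and $R=1+1/m$. From now on, let
$$B(z)=\prod_{i=1}^K\frac{z-\zeta_i/R}{1-\bar\zeta_iz/R},\qquad F(z)=\frac{z(1-z)}{(R-z)^{3/2}\tilde f(R-z)},$$
$$\Phi(z)=B(z/R)^2F(z)=\sum_{k\ge1}\phi_kz^k .$$
The function $\Phi$ is analytic in $|z|<R$, nonnegative on $(0,1)$ and divisible by $zq(z)$. Therefore
$$\sum_k\phi_kr_Z(k)=0,\qquad\text{while}\qquad\gamma_0:=\sum_k\phi_kr(k)=\int\Phi\,d\nu .$$

*Step 4: the mean under $\mathcal Y$.* We claim that
$$\gamma_0\ge(1-o(1))\,\eta L/\pi.\tag{4.8}$$

We start from an inequality of Newman [14]: for $\operatorname{Re}w>0$,
$$\int_0^\infty\log\Big|\frac{u-w}{u+\bar w}\Big|\frac{du}u\ge-\frac{\pi^2}2 .$$
Indeed, replacing $w$ by $|w|$ decreases the integrand and gives $-\int G$. Let $B_1$ be any Blaschke product of degree $K$ in the disc. Apply the inequality to the $2K$ factors of $B_1(x^2)$, with $x=(1-u)/(1+u)$. By symmetry,
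$$\int_0^\infty\log|B_1(\tanh^2(y/2))|\,dy\ge-\pi^2K/2.\tag{4.9}$$
Using (4.9) for $B$ alone would lose a factor of two in (4.8). We use it for a family of shifts of $B$, in the spirit of Frostman shifts.

Let $h$ be analytic on the closed unit disc and positive on $[0,1]$, with
$$h(z)^2=\frac{\eta\,\tilde f(R-z)}{\pi c_0(R-z)^{\beta-1/2}}.$$
Then $\sup|h|^2\lesssim\eta/\Omega(\log m)\to0$. For $\xi\in[-2,2]$, Rouché's theorem shows that $B-\xi h$ has exactly $K$ zeros in the disc. It is therefore a Blaschke product of degree $K$ times a zero-free function. The latter has modulus $1+o(1)$ on the circle, and hence inside.

Put $L'=L-L^{1/3}$. For $0\le y\le L'$, evaluate $B$ and $h$ at $\tanh^2(y/2)$, and put $a=R\tanh^2(y/2)<1$. Define $\omega$ by
$$F(a)\,\nu(da)=\frac{\eta}{2\pi}\,\frac{\omega(y)}{h^2}\,dy .$$
On $[0,L']$, direct substitution gives $h^2\asymp e^{-\ell}$ and $\omega\asymp a^{3/2}\psi(a)$. Uniformly on $[\sqrt L,L']$, we have $h^2e^{\ell}\to1$ and $\omega\to1$.

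Since $\psi>0$ a.e., the set $E=\{y\in[0,L']:\omega(y)\ge1/L\}$ misses only a subset of $[0,L']$ of measure $o(1)$. By (4.1),
$$-\int_E\log h\,dy=\pi^2K/2+o(L).$$
The integrand in (4.9) is nonpositive, so (4.9) remains true on $E$. It follows that
$$\int_E\log|B/h-\xi|\,dy\ge-o(L),\qquad\text{uniformly in }\xi\in[-2,2].$$

Average over the semicircle law on $[-2,2]$. Its potential $U(x)=\frac1{2\pi}\int_{-2}^2\log|x-\xi|\sqrt{4-\xi^2}\,d\xi$ satisfies the classical inequality $U(x)\le x^2/4-1/2$ on $\mathbb R$. We use this for $y\ge\sqrt L$, noting that $B/h$ is real. For the other $y\in E$, we use $U(x)\le\log(2+|x|)\le\omega x^2/4+C\log L$. The result is
$$\int_E\omega\,(B/h)^2\,dy\ge(2-o(1))L,$$
which proves (4.8).

*Step 5: the test.* Let $n'=n-\lceil mL^2\rceil\sim n$, and consider
$$Q(x)=\frac1{n'}\sum_{i=1}^{n'}x_i\sum_{k\ge1}\phi_kx_{i+k}.$$
Its mean is $\gamma_0$ under $\mathcal Y$ and $0$ under $Z$. Cauchy's estimate on $|z|=1+1/(2m)$ gives $\sum_{k>mL^2}|\phi_k|\lesssim m^{5/2}e^{-L^2/3}$. So dropping these terms changes $Q$ in $L^2$ by less than any power of $1/n$, under both laws. The resulting statistic $\bar Q$ depends only on $x_1,\dots,x_n$.

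Put $\gamma_k=\sum_i\phi_ir(k+i)$ for $k\in\mathbb Z$. The Gaussian product formula gives
$$n'\operatorname{Var}Q(\mathcal Y)=\frac1\pi\int_0^\pi(\mathcal F_{n'}*f)\,|\Phi(e^{i\theta})|^2f\,d\theta+\sum_{|k|<n'}\Big(1-\frac{|k|}{n'}\Big)\gamma_k\gamma_{-k}.\tag{4.10}$$
We have $|\Phi|^2f^2\lesssim m\wedge\theta^{-1}$, and $|\Phi|^2f^2\le(1+o(1))/\theta$ as $\theta\to0$, $m\theta\to\infty$. By Lemma 2.1, the first term in (4.10) is at most $(1+o(1))L/\pi$. By Parseval's identity, $\sum_k\gamma_k^2\lesssim L$. Thus $\operatorname{Var}Q(\mathcal Y)\lesssim L/n$.

Write $\sqrt{\pi n/L}\,\bar Q(x)=z^\top C_nz$, where $x=T(f)^{1/2}z$ and $C_n$ is symmetric. We have just shown that $\|C_n\|_F$ is bounded. The two means of this statistic differ by $\operatorname{tr}(C_nA)=O(1)$, so $\gamma_0\lesssim\sqrt{L/n}$.

For $k\ge0$, we have $0\le\gamma_k=\int a^k\Phi\,d\nu\le\gamma_0$. Also,
$$\sum_{k\ge0}\gamma_k\le\int\frac{F(a)}{1-a}\,\nu(da)\lesssim\sqrt m,$$
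as one sees by splitting at $\delta=1/m$ and using $\tilde f(\delta)\gtrsim\delta^{\beta-1}$. Hence $\sum_{k\ge0}\gamma_k^2=o(L)$. By the Cauchy–Schwarz inequality, the second term in (4.10) is $o(L)$. Consequently $2\|C_n\|_F^2\le1+o(1)$.

Under $\mathcal Y$, the form $n'Q$ is the inner product of two Gaussian vectors. Their covariance matrices have norms at most $\|T(f)\|\lesssim f(1/n)$ and
$$\sup|\Phi|^2f\lesssim m/f(1/m)\lesssim n/f(1/n).$$
It follows that $\|C_n\|\lesssim L^{-1/2}\to0$.

Since $\|A\|_F$ is bounded, the variance of $z^\top C_nz$ under $Z$ is
$$2\operatorname{tr}\big((C_n(I+A))^2\big)=2\|C_n\|_F^2+o(1).$$
Pass to a subsequence on which $2\|C_n\|_F^2\to v\le1$. Under both laws, the statistic is a weighted sum of independent $\chi_1^2$ variables with uniformly small weights. After centering, it therefore converges to $\mathcal N(0,v)$. Its mean is $o(1)$ under $Z$. Under $\mathcal Y$, its mean is at least $\tau-o(1)$, by (4.3) and (4.8).

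The probabilities of $\{z^\top C_nz>\tau/2\}$ under the two laws thus differ by at least $\operatorname{erf}(\tau/\sqrt8)-o(1)$. Hence $\liminf\Delta'_n(K)\ge\operatorname{erf}(\tau/\sqrt8)$. Together with Step 2 and $\Delta'_n\le\Delta_n$, this proves the theorem. $\Box$
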